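# A SHORT CONVERGENCE PROOF FOR SPLIT-COMPLEX BACKPROPAGATION WITH A MOMENTUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Zhang and Wu for split-complex backpropagation with a momentum (SCBPM). Monotonicity of the error and decay of the gradient follow from one second-derivative bound and one completed square, under a learning rate restriction that does not involve the momentum. The original proof that the weights converge tacitly assumes that they are bounded. We prove this conclusion assuming only a bounded subsequence, and show by an example that it is false without such an assumption.

Key words: *Complex-valued neural networks, split-complex backpropagation, momentum, relative gradient error, convergence*

## 1. Introduction

A split-complex neural network applies a real activation function separately to the real and imaginary parts of the input of each neuron. Convergence of batch backpropagation for such networks was studied in [1]. For real-valued networks, backpropagation with an adaptive momentum was analyzed in [2]. Zhang and Wu [3] treated the combination of the two, the SCBPM. Their theorem asserts that the error decreases, that its gradient tends to zero, and that the weights converge if there are finitely many stationary points. A later paper [4] adds a penalty term to keep the weights bounded, and so concerns a different iteration. We know of no other proof of the theorem of [3].

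That proof writes out the gradient in components, divides the increment of the error into four groups of terms, and controls them by a lemma consisting of seven estimates. We avoid this work by observing that the momentum is at most a fixed fraction of the gradient step in length. The SCBPM is therefore a gradient method with relative error in the sense of Polyak [5, Section 4.2.3]. The network enters only through a bound on the second derivative of the error along a line, and no formula for the gradient is needed.

The optimization ideas that we use are known. The descent estimate in Lemma 2 is standard for inexact gradient methods; see Berahas, Cao and Scheinberg [6, Section 3.7]. The alternative between convergence and escape to infinity appears, under Łojasiewicz-type conditions, in Absil, Mahony and Andrews [7] and in Khanh, Mordukhovich and Tran [8]. Our argument for the weights is a direct form of a classical one going back to Ostrowski; see [9, Section 14.1]. The results of [6, 8] assume a globally Lipschitz gradient, which the present hypotheses do not provide. We work instead on the convex set where the output weights are bounded, and prove every step from elementary calculus.

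One conclusion of [3] needs a correction. Convergence of the weights is deduced there from a lemma about sequences in a compact set [3, Lemma 1], but the theorem assumes a bound only on the output weights. As printed, this conclusion is false. We prove it under a condition that is necessary as well as sufficient, and weaker than the compactness used in [3]. All the other conclusions are proved under the original hypotheses.

Section 2 fixes the notation and Section 3 states the theorem. Section 4 contains the counterexample. The whole proof is in Section 5, which does not depend on Section 4.

## 2. The Network and the Learning Rule

We write $u=u^R+iu^I$ and identify $\mathbb C^k$ with $\mathbb R^{2k}$, with its real inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. For a real function $h$, put $h_C(u)=h(u^R)+ih(u^I)$. On vectors, $h_C$ acts componentwise.

The network has $L$ inputs, $M$ hidden neurons and one output, with real activation functions $f$ and $g$. Its weight vector is $\mathbf W=(\mathbf w_1,\dots,\mathbf w_M,\mathbf v)$. Here $\mathbf w_m\in\mathbb C^L$ are the hidden weights and $\mathbf v=\mathbf w_{M+1}\in\mathbb C^M$ is the output weight vector. For training samples $(\mathbf z^j,d^j)\in\mathbb C^L\times\mathbb C$, $1\le j\le J$, set

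$$
\mathbf U^j=(\mathbf w_m^{\mathbf T}\mathbf z^j)_{m=1}^M,\qquad \mathbf H^j=f_C(\mathbf U^j),\qquad S^j=\mathbf v^{\mathbf T}\mathbf H^j,\qquad O^j=g_C(S^j). \tag{1}
$$

The error function is

$$
E(\mathbf W)=\frac12\sum_{j=1}^J|O^j-d^j|^2. \tag{2}
$$

Let $\mathbf W^0$ be arbitrary and $\Delta\mathbf W^0=0$. Write $\mathbf p^n=\nabla E(\mathbf W^n)$ for the gradient with respect to all real coordinates. With learning rate $\eta>0$ and momentum parameter $\tau>0$, the SCBPM is

$$
\Delta\mathbf W^{n+1}=\mathbf W^{n+1}-\mathbf W^n=-\eta\,\mathbf p^n+\mathbf r^n,\qquad n=0,1,\dots \tag{3}
$$

The momentum $\mathbf r^n$ is defined separately on each of the $2(M+1)$ real blocks $\mathbf w_m^R$, $\mathbf w_m^I$. On a block $b$,

$$
\mathbf r^n_b=\begin{cases}\dfrac{\tau\|\mathbf p^n_b\|}{\|\Delta\mathbf W^n_b\|}\,\Delta\mathbf W^n_b,&\text{if }\Delta\mathbf W^n_b\ne0,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{4}
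$$

This is the iteration (14)–(18) of [3]. Squaring $\|\mathbf r_b^n\|\le\tau\|\mathbf p_b^n\|$ and summing over the blocks gives

$$
\|\Delta\mathbf W^{n+1}+\eta\,\mathbf p^n\|\le\tau\|\mathbf p^n\|. \tag{5}
$$

We use no other property of the learning rule.

## 3. Main Results

The hypotheses are those of [3].

**(A1)** The functions $|f|,|f'|,|f''|,|g|,|g'|,|g''|$ are bounded on $\mathbb R$ by a constant $C_1>0$.

**(A2)** For some $C_2>0$, every $\mathbf W^n$ lies in
$$K=\{\mathbf W:\ \|\mathbf v^R\|\le C_2,\ \|\mathbf v^I\|\le C_2\}.$$

**(A3)** The set $\Phi_0=\{\mathbf W:\nabla E(\mathbf W)=0\}$ is finite.

**Theorem 1** *Let $\{\mathbf W^n\}$ be generated by (3) and (4), and assume (A1) and (A2). There is a constant $C^\star>0$, depending only on $C_1$, $C_2$, $M$ and the samples, such that for $0<s<1$, $\tau=s\eta$ and $0<\eta\le1/C^\star$:*

*(i) $E(\mathbf W^{n+1})\le E(\mathbf W^n)$ for all $n$;*

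*(ii) $E(\mathbf W^n)$ converges to some $E^\star\ge0$;*

*(iii) $\nabla E(\mathbf W^n)\to0$, that is, $\partial E(\mathbf W^n)/\partial\mathbf w_m^R\to0$ and $\partial E(\mathbf W^n)/\partial\mathbf w_m^I\to0$ for $1\le m\le M+1$;*

*(iv) if (A3) also holds and $\{\mathbf W^n\}$ has a bounded subsequence, then $\mathbf W^n$ converges to a point $\mathbf W^\star\in\Phi_0$.*

An explicit $C^\star$ is given in (10). The restriction in [3] has the form $\eta\le\frac{1-s}{C^\star(1+s)^2}$, which implies $\eta\le1/C^\star$. Theorem 1 thus covers that range, and also shows that the learning rate need not shrink as $s\to1$.

Conclusions (i)–(iii) allow unbounded hidden weights. The bounded subsequence in (iv) is plainly necessary for convergence. The next section shows that its existence does not follow from (A1)–(A3).

## 4. Counterexample

Take $L=M=1$, $\mathbf W=(w,v)\in\mathbb C^2$, $f(t)=1+2\tanh t$ and $g(t)=\tanh t$, so that (A1) holds. For the two samples

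$$
z^1=0,\quad d^1=(1+i)\tanh1,\qquad z^2=1,\quad d^2=(1+i)\tanh3,
$$

the error is

$$
E(w,v)=\tfrac12\big|g_C((1+i)v)-d^1\big|^2+\tfrac12\big|g_C(vf_C(w))-d^2\big|^2. \tag{6}
$$

The first sample holds $v$ near $1$, while the second asks $f$ to take its unattained supremum $3$.

### 4.1 Stationary points

Suppose that $(w,v)$ is stationary and $v\ne0$. Since $f',g'>0$, the map $w\mapsto g_C(vf_C(w))$ has an invertible real Jacobian. Stationarity in $w$ therefore makes the second residual in (6) vanish. In the same way, stationarity in $v$ then makes the first residual vanish. As $g_C$ is injective, $v=1$ and $f_C(w)=3+3i$, contradicting $f<3$.

At $v=0$ the gradient in $w$ is zero. Since $g(0)=0$ and $g'(0)=1$, the first-order term of $E$ in $v$ is

$$-\operatorname{Re}\Big[\big(\overline{d^1}(1+i)+\overline{d^2}f_C(w)\big)v\Big].$$

It vanishes identically if and only if $f(w^R)=f(w^I)=-\tanh1/\tanh3$. This has exactly one solution, because $f$ is a bijection onto $(-1,3)$. Hence (A3) holds, and $\Phi_0$ is a single point, at which $v=0$.

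### 4.2 The weight sequence

The inverse of $g_C$ is continuous at $d^1$, so the first term of (6) gives a $\delta>0$ such that

$$
E(w,v)<\delta\quad\Longrightarrow\quad|v-1|\le\tfrac12. \tag{7}
$$

The open set $\{E<\delta\}$ is nonempty, since $E((1+i)t,1)\to0$ as $t\to+\infty$. Choose any $\mathbf W^0$ in it. Put $C_2=2$, take $G$ and $C^\star$ from Lemma 1 below, and let

$$0<s<1,\qquad \tau=s\eta,\qquad 0<\eta\le\min\{1/C^\star,\,1/(4G)\}.$$

If $E(\mathbf W^n)<\delta$, then $|v^n|\le\frac32$ by (7), so $\mathbf W^n\in K$. By (5), $\|\Delta\mathbf W^{n+1}\|\le2\eta G\le\frac12$, so $\mathbf W^{n+1}\in K$ too. Lemma 2 then gives $E(\mathbf W^{n+1})<\delta$. By induction, $|v^n-1|\le\frac12$ for all $n$.

Thus (A1)–(A3) hold, with constants independent of $s$ and $\eta$, and yet $\mathbf W^n$ stays at distance at least $\frac12$ from $\Phi_0$. This happens for every sufficiently small $\eta$, so no choice of $C^\star$ makes conclusion (iv) of [3] true as printed. By Theorem 1, $|w^n|\to\infty$ in this example.

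## 5. Proofs

The first lemma concerns only the network, and the second applies it to one step of the iteration.

**Lemma 1** *Assume (A1). There are constants $G,C^\star>0$, depending only on $C_1$, $C_2$, $M$ and the samples, such that $\|\nabla E\|\le G$ on $K$ and*

$$
E(\mathbf W+\mathbf D)\le E(\mathbf W)+\langle\nabla E(\mathbf W),\mathbf D\rangle+\frac{C^\star}{2}\|\mathbf D\|^2\quad\text{whenever }\mathbf W,\ \mathbf W+\mathbf D\in K. \tag{8}
$$

**Proof** Let the weight vector move along a line with unit speed, and denote derivatives along this line by dots. Suppose $\mathbf Y=h_C(\mathbf X)$ with $h\in\{f,g\}$. The chain rule in each real coordinate gives

$$
\|\dot{\mathbf Y}\|\le C_1\|\dot{\mathbf X}\|,\qquad \|\ddot{\mathbf Y}\|\le C_1\big(\|\dot{\mathbf X}\|^2+\|\ddot{\mathbf X}\|\big). \tag{9}
$$

Put $Z=\max_j\|\mathbf z^j\|$. The vectors $\mathbf U^j$ and $\mathbf v$ are linear in $\mathbf W$, so their second derivatives vanish, while $\|\dot{\mathbf U}^j\|\le Z$ and $\|\dot{\mathbf v}\|\le1$. At points of $K$, the product rule and (9) give

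$$
\begin{aligned}
|\dot S^j|&\le\|\mathbf H^j\|+\|\mathbf v\|\,\|\dot{\mathbf H}^j\|\le\sqrt{2M}\,C_1+\sqrt2\,C_1C_2Z=:A,\\
|\ddot S^j|&\le2\|\dot{\mathbf H}^j\|+\|\mathbf v\|\,\|\ddot{\mathbf H}^j\|\le2C_1Z+\sqrt2\,C_1C_2Z^2=:B.
\end{aligned}
$$

Also $|O^j-d^j|\le\rho:=\sqrt2\,C_1+\max_j|d^j|$. Applying (9) to $O^j=g_C(S^j)$, we get $|\dot E|\le J\rho C_1A=:G$ and

$$
\ddot E\le\sum_{j=1}^J\big(|\dot O^j|^2+\rho\,|\ddot O^j|\big)\le J\big(C_1^2A^2+\rho C_1(A^2+B)\big)=:C^\star. \tag{10}
$$

Since $K$ is convex, (10) holds on the whole segment from $\mathbf W$ to $\mathbf W+\mathbf D$. Taylor's formula with the Lagrange remainder gives (8). □

**Lemma 2** *Assume (A1), and let $\tau=s\eta$ and $0<\eta\le1/C^\star$. If $\mathbf W^n,\mathbf W^{n+1}\in K$, then*

$$
E(\mathbf W^{n+1})-E(\mathbf W^n)\le-\frac\eta2(1-s^2)\|\mathbf p^n\|^2. \tag{11}
$$

**Proof** Put $\mathbf D=\Delta\mathbf W^{n+1}$. By (8), the left side of (11) is at most

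$$
\langle\mathbf p^n,\mathbf D\rangle+\frac{\|\mathbf D\|^2}{2\eta}=\frac{\|\mathbf D+\eta\,\mathbf p^n\|^2-\eta^2\|\mathbf p^n\|^2}{2\eta}.
$$

Now apply (5). □

**Proof of Theorem 1.** By (A2), inequality (11) holds for every $n$. This gives (i), and (ii) follows because $E\ge0$. Summing (11) yields

$$
\frac\eta2(1-s^2)\sum_{n=0}^\infty\|\mathbf p^n\|^2\le E(\mathbf W^0),
$$

which gives (iii).

For (iv), let $\mathbf W^\star$ be an accumulation point of a bounded subsequence. Since $\nabla E$ is continuous, (iii) shows that $\mathbf W^\star\in\Phi_0$. By (A3), for every sufficiently small $\varepsilon>0$ the compact shell

$$
\Sigma=\{\mathbf W:\ \varepsilon\le\|\mathbf W-\mathbf W^\star\|\le2\varepsilon\}
$$

misses $\Phi_0$, so $\|\nabla E\|$ has a positive minimum on $\Sigma$. By (iii) and (5), there is an $N$ such that

$$
\mathbf W^n\notin\Sigma\quad\text{and}\quad\|\Delta\mathbf W^{n+1}\|\le2\eta\|\mathbf p^n\|<\varepsilon\qquad\text{for all }n\ge N.
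$$

Choose $n\ge N$ with $\|\mathbf W^n-\mathbf W^\star\|<\varepsilon$. Then $\mathbf W^{n+1}$ is within $2\varepsilon$ of $\mathbf W^\star$ and is not in $\Sigma$, so $\|\mathbf W^{n+1}-\mathbf W^\star\|<\varepsilon$. By induction the same holds for all later iterates. Since $\varepsilon$ can be taken arbitrarily small, $\mathbf W^n\to\mathbf W^\star$. □
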